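# Regenerator location on uniform rings: A sharp reach threshold and facets with arbitrary coefficients

Claude

*Autonomous unpublished manuscript*

**Keywords:** Regenerator placement; Connected dominating set; Ring network; Facets; Chvátal rank

**Abstract.** Li and Aneja (2017) strengthened the set covering formulation of the regenerator location problem (RLP) by lifting its constraints. We ask how close such strengthening can come to the RLP polytope of a ring with $n$ equal links and an optical reach of $k$ links. For $k\le 2$, every facet can be written with integer left-hand side coefficients at most 3. For $k=3$ with $n\equiv2\pmod 3$, and for every fixed $k\ge4$, the largest facet coefficient is $2^{\Theta(n)}$. For fixed $k\ge 4$, any $r$ positive integers below $2^L$ occur together as coefficients of one facet once $n\ge C_k rL$, where $C_k$ depends only on $k$. In the exponential cases, the formulation has Chvátal rank $\Omega(n/\log n)$, even with all the lifted inequalities of Li and Aneja added.

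## 1. Introduction

A signal in an optical network must be regenerated before it travels farther than the optical reach. The reachability graph joins two nodes when their distance is within this reach. If that graph is not complete, the feasible placements of regenerators are its connected dominating sets (Sen, Murthy, & Bandyopadhyay, 2008). We study the simplest network that survives a link failure.

**Definition 1.** The *uniform ring* with $n\ge 2k+3$ nodes and reach $k$ has node set $\mathbb Z_n$. Two nodes are adjacent in its reachability graph if their cyclic distance is at most $k$. The polytope $\mathcal P(n,k)$ is the convex hull of the incidence vectors of feasible placements.

Fujie (2004) studied the facets of an equivalent polytope for general graphs. Li and Aneja (2017) start from the constraints $x(D)\ge1$, where $D$ is a disconnecting set of nodes. They test whether such a constraint is a facet-defining inequality (FDI), and lift it once or twice if it is not. Their inequalities have at most two distinct nonzero coefficients, each at most $n$.

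On general graphs, no simple list of facets can be expected, because split graphs encode every set covering problem (see Kanté, Limouzy, Mary, & Nourine, 2014). Rings look much more promising, since their reachability graphs are circular interval graphs. For these graphs, complete descriptions are known for the stable set polytope (Eisenbrand, Oriolo, Stauffer, & Ventura, 2008) and for the dominating set polytope (Bianchi, Nasini, Tolomei, & Torres, 2017). In both, the nonzero coefficients of a facet take at most two values, which are consecutive integers.

We show that connected domination behaves very differently on uniform rings. Scale every FDI so that its left-hand side coefficients are coprime integers, and let $\Delta(n,k)$ be the largest absolute value of such a coefficient. We prove the following.

1. $\Delta(n,k)\le3$ for $k\le2$.
2. $\Delta(n,3)\ge 2^{n/18-4}$ for $n\ge71$ with $n\equiv2\pmod3$.
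3. For fixed $k\ge4$, any $r$ positive integers below $2^L$ occur in a single FDI of $\mathcal P(n,k)$ whenever $n\ge C_krL$.
4. $\Delta(n,k)\le 2^{O(n)}$ for fixed $k$, so the exponential lower bounds have the optimal order of exponent.

It is known that a simple extended formulation can project to complicated facets; see Goemans (1994) for Steiner trees. We know of no earlier superpolynomial lower bound on facet coefficients for connected domination on rings.

Section 2 expresses validity through shortest walks. Section 3 proves the four results. Section 4 derives the bound on the Chvátal rank, and Section 5 concludes.

## 2. Formulation of the RLP on a ring

The polytope $\mathcal P(n,k)$ is full-dimensional, and each FDI other than a variable bound has the form $a^Tx\ge b$ with $a\ge0$ and $b>0$ (Balas & Ng, 1989; Li & Aneja, 2017). A feasible placement $S$ is *tight* for this inequality if $a(S)=b$.

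The *gaps* of a nonempty placement are the clockwise distances between its consecutive nodes. A placement is feasible exactly when all its gaps are at most $k$, except possibly one that is at most $2k+1$.

We use a digraph of the kind introduced for circular matrices by Bartholdi, Orlin, and Ratliff (1980). Its vertices, called *sites*, are the integers. Vectors indexed by $\mathbb Z_n$ are extended periodically. There are *forward arcs* $v\to v+k$ of cost $a_v$ and *back arcs* $j\to j-1$ of cost 0. A walk *uses* the nodes that are the tails, modulo $n$, of its forward arcs. Put
$$m=n-k-1 .$$
A *full walk* is a walk from some site $s$ to $s+m$.

**Lemma 1.** *The nodes used by a full walk form a feasible placement. Conversely, let $a\ge0$ and let $S$ be feasible. Then some full walk of cost at most $a(S)$ starts at a site $s\in[0,n)$ and stays in $[s,s+m+k-1]$.*

**Proof.** Say that node $v$ *covers* $v+1,\dots,v+k$. The nodes used by a full walk cover $s+1,\dots,s+m$, so the uncovered residues lie among $k+1$ consecutive ones. A gap $g>k$ leaves $g-k$ residues uncovered, and hence $g\le2k+1$. Two such gaps would give two uncovered residues separated on both sides by at least $k$ others, which is impossible.

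For the converse, list $S$ as $v_1<v_2<\cdots$, beginning just after a largest gap, with $s=v_1\in[0,n)$. Go forward from each $v_i$ and then back to $v_{i+1}$. On first reaching a site at least $s+m$, go back to $s+m$ and stop. □

A *potential* is a nondecreasing function $F$ on the sites with $F_{v+k}-F_v\le a_v$ for all $v$. A walk from $i$ to $j$ costs at least $F_j-F_i$. We call it *$F$-tight* if equality holds. The next lemma is a form of the disjunctive principle (Balas, 1979).

**Lemma 2.** *Let $F,G$ be potentials with $F_{s+m}-G_s\ge b$ for all $s$. If every full walk visits a site $u$ with $F_u=G_u$, then $a^Tx\ge b$ is valid.*

**Proof.** Such a walk costs at least $(G_u-G_s)+(F_{s+m}-F_u)\ge b$. Apply Lemma 1. □

## 3. Polyhedral structure

### 3.1. Reach at most two

For $k=2$, every valid inequality with $a\ge0$ arises from Lemma 2.

**Lemma 3.** *Let $k=2$, and let $a^Tx\ge b$ be valid with $a\ge0$. There are potentials $F\ge G$ such that:*

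*(a) $F_{j+n}-F_j=G_{j+n}-G_j$ is independent of $j$;*

*(b) the set where $F=G$ meets every full walk and every pair of consecutive sites;*

*(c) $F_{s+m}-G_s\ge b$ for all $s$.*

**Proof.** Reduce the digraph modulo $n$. Among its simple cycles of positive displacement, choose $\Gamma$ with the least ratio $\rho$ of cost to displacement. Subtracting $\rho$ times the displacement from each arc cost leaves no negative cycle. Hence there is a potential $H$ with $H_{j+n}-H_j=\rho n$ for which all arcs of $\Gamma$ are tight.

Give each arc $i\to j$ the nonnegative reduced cost $\operatorname{cost}(i,j)-H_j+H_i$. Let $p_j$ and $q_j$ be the reduced distances from $\Gamma$ to $j$ and from $j$ to $\Gamma$. Then $F=H+p$ and $G=H-q$ are potentials. They satisfy (a) and agree on $\Gamma$.

The displacement of $\Gamma$ is $n$ or $2n$. In the latter case $n$ is odd and $\Gamma$ consists of all forward arcs. Then $F=G=H$, and $m=n-3$ is even, so the forward walk from $s$ to $s+m$ proves (c).

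Assume now that the displacement is $n$. Then $\Gamma$ lifts to one simple path from $-\infty$ to $+\infty$, which meets every pair of consecutive sites. If $u,w$ lie on this path and $w\ge u+2$, then $u$ precedes $w$. Otherwise the path would descend through $w$ and $w-1$ to $u$, and would later revisit one of them.

Let $\Gamma$ have $\beta$ back arcs. Then exactly $(n-3\beta)/2$ residues are off $\Gamma$. A full walk avoiding $\Gamma$ would have only forward arcs. So $n$ would be odd, $\beta\ge1$, and the walk would visit $(n-1)/2$ residues off $\Gamma$. This is too many, which proves (b).

For (c), put $e=s+m$. Take paths $Q$ from $s$ to $\Gamma$ and $R$ from $\Gamma$ to $e$ of least reduced cost, each simple modulo $n$ and meeting $\Gamma$ once. It suffices to find a walk from $s$ to $e$ of reduced cost at most $q_s+p_e$.

Let $Q$ and $R$ have $\alpha$ and $\alpha'$ sites off $\Gamma$. Arcs between such sites are forward arcs. Therefore $Q$ ends at $u\in\{s+2\alpha,\ s+2\alpha-3\}$, and $R$ starts at $w\in\{e-2\alpha',\ e-2\alpha'+3\}$. If $w=u$ or $w\ge u+2$, we can join them along $\Gamma$ at no reduced cost.

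*Case 1: $\beta=0$.* Here $\Gamma$ is a parity class and contains exactly one of $s,e$. If it contains $e$, then $u=s+2\alpha-3\le s+n-3=w$. If it contains $s$, then $w=e-2\alpha'+3\ge s=u$. In both cases $w-u$ is even and nonnegative.

*Case 2: $\beta\ge1$.* Here $\alpha,\alpha'\le m/2$, so the sites of $Q$ and $R$ off $\Gamma$ lie in $[s,e]$. If the paths share such a site, splice them there. Otherwise $2\alpha+2\alpha'\le n-3\beta$, so
$$d=m-2\alpha-2\alpha'\ge3\beta-3 .$$
If $\beta=1$, then $d$ is even. Thus $w-u\in\{d,d+3,d+6\}$ is always nonnegative and different from 1. □

**Theorem 1.** *$\Delta(n,1)=1$ and $\Delta(n,2)\le3$.*

**Proof.** For $k=1$, the complements of feasible placements are the cliques of the cycle, that is, the stable sets of an antiweb. Every facet of the stable set polytope of an antiweb can be written with 0–1 coefficients (Wagler, 2004).

Let $k=2$, and let $a^Tx\ge b$ be an FDI with $a\ge0$, $b>0$. Take $F,G$ from Lemma 3 and define the periodic sequences
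$$\sigma_j=F_j-G_j,\quad \psi_j=G_j-F_{j-1},\quad \tau_j=F_{j+n}-G_{j+3}-b,\quad \pi_j=\min(\sigma_j,\sigma_{j+2}).$$
All are nonnegative. For $\psi_j$, this holds because $\sigma_{j-1}\sigma_j=0$. They satisfy
$$\psi_j+\sigma_j+\tau_{j-1}=\psi_{j+3}+\sigma_{j+2}+\tau_j. \tag{1}$$
Hence the following flows form a circulation on vertices $j,u_j,u'_j$ $(j\in\mathbb Z_n)$.

| Arc | $(j-3,j)$ | $(j,j+1)$ | $(u_j,u'_j)$ | $(u'_j,u_{j+2})$ | $(u'_j,j)$ | $(j,u_{j+2})$ |
|---|---|---|---|---|---|---|
| Flow | $\psi_j$ | $\tau_j$ | $\sigma_j$ | $\pi_j$ | $\sigma_j-\pi_j$ | $\sigma_{j+2}-\pi_j$ |

Decompose this circulation into simple cycles. Each cycle gives 0–1 sequences $\sigma^*,\psi^*,\tau^*,\pi^*$ that satisfy (1) and $\pi^*_j\le\min(\sigma^*_j,\sigma^*_{j+2})$. Moreover, $\sigma^*$ vanishes wherever $\sigma$ does.

Define $F^*,G^*$ by $F^*_j-G^*_j=\sigma^*_j$ and $G^*_j-F^*_{j-1}=\psi^*_j$, and put
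$$a^*_j=F^*_{j+2}-G^*_j-\pi^*_j,\qquad b^*=F^*_{j+n}-G^*_{j+3}-\tau^*_j .$$
By (1), $b^*$ is independent of $j$. Both $F^*$ and $G^*$ are potentials for $a^*$, so $(a^*)^Tx\ge b^*$ is valid by Lemma 2.

With the weights of the decomposition, these inequalities sum to one with right-hand side $b$ and coefficients $\max(F_{j+2}-F_j,G_{j+2}-G_j)\le a_j$. Since $a^Tx\ge b$ is an FDI with $b>0$, one of them is a positive multiple of it. None of its coefficients can be lowered, so
$$a^*_j=\max(F^*_{j+2}-F^*_j,\ G^*_{j+2}-G^*_j)=\psi^*_{j+1}+\psi^*_{j+2}+\sigma^*_{j+1}+\max(\sigma^*_j,\sigma^*_{j+2}).$$
The last two terms cannot both be 1. Hence $a_j^*\le3$. □

### 3.2. Reach three

When $k=3$ and $n\equiv2\pmod3$, every full walk needs two back arcs. We use their possible positions to force repeated doubling.

**Theorem 2.** *If $n\ge71$ and $n\equiv2\pmod3$, then $\Delta(n,3)\ge2^{n/18-4}$.*

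**Proof.** All congruences in this proof are modulo 3. Put $L=\lfloor(n-17)/18\rfloor\ge3$, $N=2^L$ and $K=4N$. For $\xi=2^t$, let the block $B_t$ consist of the 18 entries $w$ below.

| Offset | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $w$ | $K$ | 0 | 0 | $\xi$ | $K-\xi$ | 0 | $\xi$ | $\xi$ | $K-2\xi$ |
| $\Omega$ | $K+\xi$ | $K$ | $K$ | $K+\xi$ | $K$ | $K$ | $K+\xi$ | $K+\xi$ | $K$ |

| Offset | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 |
|---|---|---|---|---|---|---|---|---|---|
| $w$ | $\xi$ | 0 | $\xi$ | $\xi$ | 0 | $K-2\xi$ | $2\xi$ | 0 | 0 |
| $\Omega$ | $K+\xi$ | $K$ | $K$ | $3\xi$ | $2\xi$ | $K$ | $K+\xi$ | $K$ | $K$ |

Form $(w_0,\dots,w_{n-1})$ by concatenating $(0,0,0)$, the blocks $B_0,\dots,B_{L-1}$, the first 14 entries of $B_L$, and as many copies of $(0,N,0)$ as needed.

The row $\Omega$ records $\Omega_s=w_{s-3}+\dots+w_s$. The only exception is offset 0 of $B_0$, where the sum is $K$. In the final padding, $\Omega_s\le2N$.

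Let $y_i=w_i$ if $i\equiv0$, and $y_i=w_i+N$ otherwise $(0\le i<n)$. Extend $y$ with period $n$, and put
$$a_v=y_{v+1}+y_{v+2}+y_{v+3},\qquad W_s=y_{s-3}+\dots+y_s,\qquad Y=\sum_{i=0}^{n-1}y_i,\qquad b=Y-K-2N .$$

*Validity.* Take a full walk as in the second part of Lemma 1. Its cost is $Y-W_s$ plus the sum of $y_j$ over its back arcs $j\to j-1$. Since $m\equiv1$, it has at least two back arcs. The first two leave sites $i\equiv s$ and $i'\equiv s-1$ in $[s-1,2n)$. So it suffices to prove
$$W_s-y_i-y_{i'}\le K+2N. \tag{2}$$
For $s\le2$, this follows from $W_s\le4N$.

For $s\ge3$, let $\xi$ belong to the block containing $s$, with $\xi=N$ in the padding. Because $n\equiv2$, every $h\equiv1$ in $[0,2n)$ has $y_h\ge N$. Likewise, every $h\equiv0$ in $[s-1,2n)$ has $y_h\ge\xi$. Thus (2) follows from these bounds:

- If $s\equiv0$, then $W_s\le K+\xi+2N$ and $y_i\ge\xi$.
- If $s\equiv1$, then $W_s\le K+\xi+3N$, $y_i\ge N$ and $y_{i'}\ge\xi$.
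- If $s\equiv2$, then $W_s\le K+3N$ and $y_{i'}\ge N$.

*Tight placements.* Suppose that $i\equiv s$, $i'\equiv s-1$, $i\ge s$ and $i-1\le i'\le s+n-3$. Then some full walk from $s$ has exactly two back arcs, leaving $i$ and $i'$. The tails of its forward arcs increase strictly within $[s-2,s+m-1]$, so it uses no node twice. Its placement is tight when (2) is an equality. This happens for the following triples.

- (i) $s\equiv2$ lies in a block, $i=n$, and $i'=n+h$, where $h\equiv2$, $w_h=0$ and $0\le h\le s-3$.
- (ii) $s$ is offset 0 of $B_t$ with $t\ge1$, $i$ is offset 3, 6, 9 or 12 of $B_t$, and $i'=n$.
- (iii) $s,i,i'$ are offsets 7, 10, 9 of one block. In $B_L$ we may also take $i'=n+h$, where $h\equiv1$, $w_h=0$ and $0\le h\le s-3$.

*Doubling.* Let $(a')^Tx=b'$ hold for all tight placements. Since $3\nmid n$, the linear map $y\mapsto a$ is invertible. So $a'$ comes from a real vector $y'$, with corresponding sums $W'_s$ and $Y'$. Every triple above satisfies
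$$W'_s-y'_i-y'_{i'}=\theta:=Y'-b' .$$

Put $\gamma=y'_0$. By (i) at offset 11 of $B_L$, all sites $h\equiv2$ with $w_h=0$, up to offset 2 of $B_L$, have one value $y'_h=\beta$. By (iii) in $B_L$, all sites $h\equiv1$ with $w_h=0$, up to offset 1 of $B_L$, have one value $\alpha$. By (ii), offsets 3, 6, 9 and 12 of $B_t$ have one value $z_t$ for each $t\ge1$.

Fix $1\le t<L$, and index sites by their offset from the start of $B_t$. The three families give
$$W'_s=\theta+\gamma+\beta\quad(s=5,8,\dots,20),\qquad W'_7=\theta+\alpha+z_t,\qquad W'_{18}=\theta+\gamma+z_{t+1}.$$
Expanding $W'_7-W'_5$, $W'_{11}-W'_8$, $W'_{17}-W'_{14}$ and $W'_{20}-W'_{18}$ gives, in this order,
$$y'_7=\alpha+z_t-\gamma,\qquad y'_{11}=\beta+z_t-\gamma,\qquad y'_{15}=2z_t-\gamma,\qquad z_{t+1}=y'_{15}.$$
Hence $d_t:=a'_{12}-a'_{11}=y'_{15}-y'_{12}=z_t-\gamma$ satisfies $d_{L-1}=2^{L-2}d_1$.

The inequality $a^Tx\ge b$ is a positive combination of FDIs, each holding with equality on all its tight placements. It has $d_1=2$, so one of these FDIs has $d_1>0$. In coprime integer form, that FDI has $d_{L-1}\ge2^{L-2}\ge2$. It is therefore not a variable bound, and its coefficients are nonnegative. One of them is at least $2^{L-2}\ge2^{n/18-4}$. □

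### 3.3. Reach four

With one more link of reach, the coefficients can be prescribed.

**Theorem 3.** *Let $c_1,\dots,c_r$ be positive integers below $2^L$, and let $n\ge700rL$. Then $\mathcal P(n,4)$ has an FDI whose coprime integer coefficients include $c_1,\dots,c_r$.*

Put $\delta=2^L$. For nonnegative integers $q,p$ with $q+p=\delta$, the *word* $[q,p]$ consists of eight copies of $(q,0,p,0,0)$. We build $(y_0,\dots,y_{n-1})$ from words separated by the following *joints*. At a joint we use local coordinates, in which the preceding word ends at site 0. The last column lists the sites that we call *irregular*. All other sites in $[0,n)$ are *regular*.

| Joint | Word before | Inserted entries | Word after | Irregular sites |
|---|---|---|---|---|
| Swap | $[q,p]$ | $q,0,0$ | $[p,q]$ | $-2$ |
| Reset | $[q,p]$, $p>0$ | none | $[0,\delta]$ | $-4,-3$ |
| Halving | $[q,2h]$ | $q+h,0,h,0,h,q+h,0,0$ | $[h,q+h]$ | $-7,-6,-2,10,13$ |

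Start with $[\delta,0]$. Consider a word with entries $\{z,\delta-z\}$, both even. An optional swap followed by a halving replaces $z$ by either $z/2$ or $(z+\delta)/2$, as we choose. Starting from $z=0$ and reading the bits of $c$ from the least significant one, we reach $z=c$ in $L$ steps, with integer entries throughout.

Do this for $c=1,c_1,\dots,c_r$, with a reset after each. Finish with a swap, so that the last word is $[\delta,0]$. Two further swaps add $86\equiv1\pmod5$ entries. Hence every residue modulo 5 is attained by a length of at most
$$427+(r+1)(91L+40)\le700rL .$$
Lengthen the last word by copies of $(\delta,0,0,0,0)$ to obtain exactly $n$ entries.

Set $\sigma_j=h$ at the local sites $1,2,5,6,7,9$ of each halving, and $\sigma_j=0$ elsewhere. Extend $y$ and $\sigma$ periodically, and define
$$F_0=0,\qquad F_j-F_{j-1}=y_j,\qquad G_j=F_j-\sigma_j,$$
$$a_v=\max(F_{v+4}-F_v,\ G_{v+4}-G_v),\qquad b=F_n-\delta . \tag{3}$$
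In the middle of a word $[q,p]$, the coefficients repeat the pattern $(p,\delta,q,\delta,\delta)$. Thus the integer vector $a$ contains $1,c_1,\dots,c_r$. It remains to show that (3) defines an FDI.

**Lemma 4.** *The inequality $a^Tx\ge b$ defined by (3) is valid. For every regular site $j$, there are an $F$-tight walk from $0$ to $j$ and a $G$-tight walk from $j+5$ to $n$. Their costs sum to $b$.*

**Proof.** The sequence $\sigma$ increases only at sites $1,5,9$ of a halving, where $y_j\ge h$. So $G$ is nondecreasing, and both $F$ and $G$ are potentials. Summing five consecutive entries at each joint shows that
$$G_{j+5}-F_j=y_{j+1}+\dots+y_{j+5}-\sigma_{j+5}\le\delta . \tag{4}$$
Equality holds except possibly at $j=-2$ of a swap and at $j=-4,-3$ of a reset. As $m=n-5$, (4) gives $F_{s+m}-G_s\ge b$. Every full walk crosses a run of four sites with $\sigma=0$ and visits one of them. Lemma 2 now gives validity.

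The arc $v\to v+4$ is $F$-tight if $\sigma_v\le\sigma_{v+4}$, and $G$-tight if $\sigma_v\ge\sigma_{v+4}$. The arc $j\to j-1$ is $F$-tight if $y_j=0$. It is also $G$-tight if, in addition, $\sigma_j=\sigma_{j-1}$.

The $F$-tight walk $0\to4\to3\to2\to1$ reaches the first sites. Forward arcs continue from there, and can fail to be $F$-tight only at tails $6,7,9$ of a halving. At such a joint, the walk
$$8\to12\to11\to15\to14\to18\to17$$
and the arc $12\to16$ are $F$-tight. So all sites in $[0,n)$ are reached, except possibly the local sites 10 and 13.

Similarly, the sites $n-4,\dots,n+4$ have $G$-tight walks to $n$. Working leftward, forward arcs can fail to be $G$-tight only at tails $-3,-2,3$ of a halving. There the walk
$$-5\to-6\to-7\to-3\to-4\to0$$
is $G$-tight. So every site in $[5,n+4]$ has a $G$-tight walk to $n$, except possibly the local sites $-2,-1,3$. These correspond to $j=-7,-6,-2$.

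For regular $j$, equality in (4) shows that the two costs sum to $F_j+G_n-G_{j+5}=b$. □

**Proof of Theorem 3.** Let $(a')^Tx=b'$ hold for all tight placements. We show that $(a',b')$ is a multiple of $(a,b)$.

*Step 1: equations from walks.* For regular $j$, follow a $G$-tight walk from $j+5$ to $n$, and then the translate by $n$ of an $F$-tight walk from $0$ to $j$. This is a full walk of cost $b$. Its placement is tight, and any node it uses twice has $a_v=0$.

We claim that $a_v=0$ implies $a'_v=0$. The only sites $v$ for which both $v$ and $v-1$ are irregular are $-6$ at a halving and $-3$ at a reset. Their coefficients are $\delta$ and $p>0$. So if $a_v=0$, some $j\in\{v-1,v\}$ is regular. The placement constructed for $j$ covers $j+6,\dots,j+n$ without help from $v$. It is therefore feasible and tight both with and without $v$, which proves the claim.

Consequently, all these full walks have $a'$-cost $b'$. For regular $j$, all $F$-tight walks from $0$ to $j$ then have the same $a'$-cost $f(j)$. All $G$-tight walks from $j+5$ to $n$ have $a'$-cost $b'-f(j)$. For regular $i,j$ we obtain:

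- (F) An $F$-tight walk from $i$ to $j$ has $a'$-cost $f(j)-f(i)$.
- (G) A $G$-tight walk from $i+5$ to $j+5$ has $a'$-cost $f(j)-f(i)$.

In particular, whenever all arguments of $f$ are regular,
$$f(j)=f(j-1)\qquad\text{if }y_j=0, \tag{5}$$
$$f(j)=f(j-4)+f(j-5)-f(j-9)\qquad\text{if }\sigma_j=\sigma_{j-4}. \tag{6}$$
Since $F_5=\delta\ne0$, we may subtract a multiple of $(a,b)$ and assume $f(5)=0$.

*Step 2: $f$ vanishes.* We have $f(0)=0$, so (5) gives $f=0$ on $0,\dots,9$. Proceed from left to right. Equation (6) handles every regular site except those near joints.

At a swap, it can fail to apply only at $2,3,7$. At a reset, it can fail only at $0,1,2,5,6$. Equation (5) handles all of these sites.

At a halving, suppose that $f$ vanishes at the regular sites up to $-8$. Equation (6) gives zero at $-5,-4,0,4,8$ as follows. First apply it at $-5,-4,0$, and use (5) to get $f(-3)=f(-1)=0$. Then apply it at 4, use (5) to get $f(3)=0$, and apply it at 8.

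Now (5) gives $f(6)=f(7)=0$ and $f(1)=f(2)$. Equation (6) at site 6 becomes
$$0=f(6)=f(2)+f(1)-f(-3)=2f(1).$$
This is the equation that forces the halving. It gives $f(1)=f(2)=0$.

Next, (6) gives zero at $5,9,12$, and (5) gives zero at 11. Then (6) gives zero at 16, and (5) at 17 and 18. The walk $14\to18\to17$ is both $F$-tight and $G$-tight, so $f(17)-f(14)=f(12)-f(9)$. Hence $f(14)=0$, and $f(15)=0$ by (5). Finally, (6) gives zero at 20 and 21, and (5) at 19 and 22. From site 23 on, (6) applies again. Words have at least 40 entries, so the arguments at different joints do not interfere.

*Step 3: $a'$ vanishes.* Rule (F), applied to the arc $v\to v+4$, gives $a'_v=0$ except in the following cases.

- For $n-4\le v<n$, and for $v=-6,-2$ at a swap, apply (G) to the same arc.
- At a reset, apply (G) to the arc for $v=-8,-7,-4$. For $v=-3$, apply (G) to $-3\to1\to0$.
- At a halving, apply (G) to the arc for $v=-11,-10,-7,6,7,9,10,13$. For $v=-2$, apply (F) to $-1\to-2\to2$. For $v=-6$, apply (F) to $-5\to-6\to-2\to2$.

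Thus $a'=0$, and so $b'=0$. □

### 3.4. Longer reach and a matching upper bound

**Lemma 5.** *Let $n'\ge2(k+1)(k+2)$ and $n=n'-\lceil n'/(k+2)\rceil$. Every integer FDI $a^Tx\ge b$ of $\mathcal P(n,k)$ with $b>0$ extends to an integer FDI of $\mathcal P(n',k+1)$ that retains its coefficients.*

**Proof.** Choose a set $Z$ of $\lceil n'/(k+2)\rceil$ nodes of the larger ring, with consecutive distances $k+1$ or $k+2$. At most $k+1$ of these distances are short, so we can arrange that no two short ones are adjacent.

Consider a gap of length $g$ between nodes outside $Z$, containing $z$ nodes of $Z$. Deleting $Z$ shortens it to $g-z$. The spacing of $Z$ gives
$$g\ge k+1\Rightarrow z\ge1,\qquad z\ge2\Rightarrow g-z\ge k+1,$$
$$g\ge2k+3\Rightarrow z\ge2,\qquad z\ge3\Rightarrow g-z\ge2k+2 .$$
Hence $g\le k+1$ if and only if $g-z\le k$, and $g\le2k+3$ if and only if $g-z\le2k+1$. So the face $x_Z=0$ of $\mathcal P(n',k+1)$ is a copy of $\mathcal P(n,k)$.

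Lift the variables of $Z$ one at a time. Exact sequential lifting preserves the facet property and the old coefficients (Nemhauser & Wolsey, 1988). Each new coefficient is $b$ minus the optimum of a 0–1 program with integer costs, and is therefore an integer. □

**Theorem 4.** *For each $k\ge4$ there is a constant $C_k$ such that the conclusion of Theorem 3 holds for $\mathcal P(n,k)$ whenever $n\ge C_krL$. Moreover, $\Delta(n,k)=2^{\Theta(n)}$ as $n\to\infty$ for each fixed $k\ge4$, and for $k=3$ along $n\equiv2\pmod3$.*

**Proof.** The first assertion follows from Theorem 3 and Lemma 5 by induction on $k$. Taking $r=1$, $L=\lfloor n/C_k\rfloor$ and $c_1=2^L-1$ gives the lower bound for $k\ge4$. Theorem 2 gives it for $k=3$.

For the upper bound, fix $k$ and let $n\ge4k+2$. Restrict the digraph to $[0,2n]$. Let $U$ consist of the runs of $k$ sites starting at multiples of $\lfloor n/2\rfloor$. Then $|U|=O(k)$, and every full walk in this range meets $U$.

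For $u\in U$, introduce variables $f^u_j,g^u_j\ge0$, which bound the distances from and to $u$ from below. Impose $a\ge0$, $f^u_u=g^u_u=0$, and
$$f^u_j-f^u_i\le\operatorname{cost}(i,j),\qquad g^u_i-g^u_j\le\operatorname{cost}(i,j),\qquad g^u_s+f^u_{s+m}\ge1,$$
for all arcs $i\to j$ and all $0\le s<n$. By Lemma 1, this pointed polyhedron projects onto
$$\{a\ge0:\ a(S)\ge1\text{ for all feasible }S\}.$$

An FDI $a^Tx\ge1$ is a vertex of the projection, and hence the image of a vertex. The system has $O(kn)$ variables, and each row has at most three nonzero coefficients, all $\pm1$. By Cramer's rule and Hadamard's inequality, that vertex has numerators and a common denominator of size $2^{O(kn)}$. □

## 4. Consequences for cutting plane methods

Li and Aneja (2017) illustrate their lifting by adding three covering constraints and rounding. We now bound how many rounds of such cuts a complete description requires. The *Chvátal rank* of a relaxation is the number of rounds needed to reach its integer hull, when each round adds all Chvátal–Gomory cuts.

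**Corollary 1.** *Fix $k\ge4$, or let $k=3$ and $n\equiv2\pmod3$. Let $Q\subseteq[0,1]^n$ have integer hull $\mathcal P(n,k)$ and be described by integer inequalities with coefficients of absolute value $2^{o(n)}$. Then $Q$ has Chvátal rank $\Omega(n/\log n)$. In particular, this holds for the set covering formulation with all the lifted inequalities of Li and Aneja.*

**Proof.** We use the standard bound on coefficient growth. The closure of an integer system is described by its rows together with cuts that use at most $n$ nonzero multipliers, each in $[0,1)$ (see Schrijver, 1986, Chapter 23). If the initial left-hand side coefficients are at most $A$ in absolute value, those after $t$ rounds are therefore at most $n^tA$.

Every description of $\mathcal P(n,k)$ contains a positive multiple of each FDI. So $n^tA\ge\Delta(n,k)$, and Theorem 4 applies. □

This bound concerns the whole polytope, and thus arbitrary node costs. Optimization on a ring is easy by Lemma 1. Also, $\mathcal P(n,k)$ is the convex hull of $n$ polytopes with interval constraint matrices, one for each run of $m$ sites to be covered. It therefore has an extended formulation of size $O(n^2)$ (Balas, 1979). The obstruction applies to descriptions in the node variables alone.

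## 5. Summary and conclusions

Facet coefficients on uniform rings are bounded independently of $n$ exactly when the reach is at most two links. Reach three produces coefficients of size $2^{\Theta(n)}$ when $n\equiv2\pmod3$. From reach four on, every finite list of positive integers occurs in a facet of every sufficiently long ring.

At reach four, each node reaches only eight others, and the dominating set polytope of the same graph needs only two consecutive coefficients per facet. Yet no family of lifted inequalities with polynomially bounded coefficients, or with boundedly many distinct coefficients, can complete the RLP formulation there.

Two questions remain open. We have not determined $\Delta(n,3)$ for $n\not\equiv2\pmod3$, and we do not know whether the rank bound in Corollary 1 is tight.
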